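# A PROJECTION ALGORITHM WITH A NEAR-OPTIMAL PROJECTION COUNT FOR EACH OUTPUT SET OF A SPLIT FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many projections onto each set are needed to solve the split feasibility problem with $N$ output sets in Hilbert spaces. The operators $A_i$ and a bound $R$ on the distance to the solution set are known, and only exact projections are counted. We construct a deterministic algorithm which reaches prescribed tolerances $\varepsilon_i$ and, for all $i$ in the same run, projects onto the $i$-th output set $O(\log^2(2N)(1+E_i))$ times. Here $E_i=\sum_j\log_+(R\sigma_j(A_i)/(j\varepsilon_i))$ involves no other operator or tolerance. Apart from the first eleven terms of this sum, every deterministic method needs order $E_i$ projections in the worst case, even if all the other sets are disclosed to it. For polynomially decaying singular values, the lower bound also holds for randomized methods.

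**Key words:** *split feasibility problem with multiple output sets, projection complexity, singular values, inscribed ellipsoids, lower bounds*

**Mathematics Subject Classification:** *47J25, 65K10, 90C25, 90C60*

## 1 Introduction

Let $H,H_1,\dots,H_N$ be real Hilbert spaces, let $A_i:H\to H_i$ be bounded linear operators, and let $C\subset H$ and $Q_i\subset H_i$ be nonempty closed convex sets. The *split feasibility problem with multiple output sets* (SFPwMOS) of Reich, Truong and Mai [19] asks for a point of

$$\Gamma:=C\cap\bigcap_{i=1}^N A_i^{-1}(Q_i).\tag{1.1}$$

The case $N=1$ is due to Censor and Elfving [4], and its standard method is Byrne's CQ algorithm [3]. López et al. [16] removed the operator norm from the stepsize. Dang, Hou and Liu [8] combined that stepsize with inertial and viscosity terms in order to solve (1.1) faster.

Every iteration in [8] projects onto all the sets. An easy constraint is therefore evaluated as often as the hardest one, although its projection may be the most expensive. This raises the question: *can one run solve (1.1) while using each output set only about as often as that set would require alone?*

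Fix $x^0\in H$ and $R,\varepsilon_1,\dots,\varepsilon_N>0$, and assume $\operatorname{dist}(x^0,\Gamma)\le R$. We seek

$$x\in C\quad\text{with}\quad\operatorname{dist}(A_ix,Q_i)\le\varepsilon_i,\qquad i=1,\dots,N.\tag{1.2}$$

For one operator, smoothing and primal-dual methods [17, 5] need $O(R\|A_1\|/\varepsilon_1)$ projections. Related lower bounds in terms of norms are in [18, 23]. Block-iterative splitting [6] allows sets to be skipped, and sliding [15] separates the calls to two oracles according to their Lipschitz and smoothness constants.

The closest results use dimension or spectrum. Dong et al. [9] minimize a sum of convex functions of $d_i$ variables with $\tilde O(\sum_id_i\log(1/\varepsilon))$ subgradient calls in total. One low-dimensional block is treated by cutting planes in [11, 12]. Karmarkar, O'Carroll and Sidford [13] bound matrix-vector products in bilinear games by Schatten norms, with the remaining terms given explicitly. These results do not bound the projections onto each output set by the spectrum of its own operator.

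Let $\sigma_j$ denote singular values, let $\log_+=\max\{\log,0\}$, and put

$$E_i:=\sum_{j\ge1}\log_+\frac{R\sigma_j(A_i)}{j\varepsilon_i},\qquad E_i':=\sum_{j\ge12}\log_+\frac{R\sigma_j(A_i)}{j\varepsilon_i}.\tag{1.3}$$

Always $E_i\le R\|A_i\|/\varepsilon_i$. As $\varepsilon_i\to0$, $E_i$ has order $\varepsilon_i^{-1/(1+\gamma)}$ if $\sigma_j(A_i)\asymp j^{-\gamma}$, and order $r\log(1/\varepsilon_i)$ if $A_i$ has rank $r$. Our contributions are the following.

(i) We solve (1.2) with $O(\log^2(2N)(1+E_i))$ projections onto $Q_i$, simultaneously for all $i$. No regularity of the sets or of their intersection is assumed. The operators and $R$ are known, and work other than projections is not counted.

(ii) To show that this is near-optimal, we prove that a deterministic method needs $E_i'/212-1$ projections onto $Q_i$ in the worst case, however often it uses the other sets. For polynomially decaying spectra, randomization does not improve the order.

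The projection step comes from projective splitting [10, 1]. The cutting-plane estimate adapts the method of inscribed ellipsoids [21, 14] to a Gaussian relative entropy of the kind used in [7]. We also use multiplicative weights [2] and the dyadic chaining of Rademacher and Menshov. What separates the counts is that the primal and dual iterates have bounded quadratic variation at every scale. The cuts of each set then lie near subspaces of small dimension, regardless of the number of iterations spent on other sets.

Section 2 collects the tools. Section 3 presents the algorithm and the main theorem. Section 4 proves the lower bounds, and Section 5 derives consequences.

## 2 Preliminaries

For a bounded operator $T$, let $\sigma_j(T)$ be the supremum of $\min\{\|Tx\|:x\in V,\|x\|=1\}$ over $j$-dimensional subspaces $V$, and $0$ if there is no such subspace. Then $\sigma_j(T^*)=\sigma_j(T)$. We write $\|g\|_S=\langle Sg,g\rangle^{1/2}$. Comparison with an integral gives

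$$\sum_{j\ge1}\log_+(a/j)\le a,\qquad a>0.\tag{2.1}$$

**Definition 2.1.** A *shape* is a positive definite operator $S$ such that $S-I$ has finite rank. For a parameter $K>0$, put

$$\psi(S)=\operatorname{tr}(S-I)-\log\det S\ge0,\qquad\Psi_K(u,S)=\|u\|^2+\psi(S)/K.$$

The pair $(u,S)$ *satisfies the cut* $(g,v)$ if $\langle g,u-v\rangle+\|g\|_S/\sqrt K\le0$.

**Lemma 2.2.** *Let $(u,S)$ and $(u',S')$ satisfy a finite family of cuts, and let $\Psi,\Psi'$ be their values of $\Psi_K$.*

(i) *For $\mu\in[0,1]$, some pair with centre $(1-\mu)u+\mu u'$ satisfies the family and has value at most $(1-\mu)\Psi+\mu\Psi'-\mu(1-\mu)\|u-u'\|^2$.*

(ii) *If $(u',S')$ also satisfies a cut $(g,u)$ with $g\ne0$, some pair with centre $(u+u')/2$ satisfies the family and has value at most $(\Psi+\Psi')/2-1/(10K)$.*

*Proof.* Both $\psi(S)$ and $\|g\|_S$ are convex in $S^{1/2}$, which gives (i).

For (ii), rescale so that $K=1$, and work in a finite-dimensional subspace containing all the data. Write $S'=MM^*$ and $S=MD^2M^*$, with $D$ positive and diagonal. Put $\bar u=(u+u')/2$, $d=(u-u')/2$, and

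$$S_1=M\Big(\frac{I+D}2\Big)^2M^*,\qquad S_2=MDM^*+d\otimes d.$$

The pair $(\bar u,S_1)$ satisfies the family by the triangle inequality. So does $(\bar u,S_2)$, because for each cut $(f,v)$ we have $\langle f,v-\bar u\rangle\ge0$ and

$$\langle f,v-\bar u\rangle^2-\langle f,d\rangle^2=\langle f,v-u\rangle\langle f,v-u'\rangle\ge\|DM^*f\|\|M^*f\|\ge\langle MDM^*f,f\rangle.$$

Note that $D\preceq((I+D)/2)^2\preceq(I+D^2)/2$ and $\|\bar u\|^2+\|d\|^2=(\|u\|^2+\|u'\|^2)/2$. With $\delta=\|D\|$, the values of the two pairs therefore lie below $(\Psi+\Psi')/2$ by at least

$$\log\frac{(1+\delta)^2}{4\delta}\quad\text{and}\quad\log\Big(1+\frac{\|M^{-1}d\|^2}{\delta}\Big),$$

respectively. The additional cut gives $2\langle g,d\rangle\ge\|M^*g\|$, so $\|M^{-1}d\|\ge1/2$. Use $S_1$ if $\delta\ge2$ and $S_2$ otherwise. The gain is at least $\log(9/8)>1/10$. □

**Definition 2.3.** An operator $T$ is *$k$-tame* if at most $k$ of its singular values exceed $k$ and $\sum_j\log_+(\sigma_j(T)/k)\le k$.

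**Lemma 2.4.** *Let $k$ be a power of two, let $T$ be $k$-tame, and let $\lambda\ge1$ be an integer. For $0\le l\le\log_2k+\lambda$, let $\mathcal D_l$ be a family of at most $2^l$ vectors in the domain of $T$. Put $e_l=\sum_{d\in\mathcal D_l}\|d\|^2$ and $\omega_l=\min\{1,2^l/k\}$, so that $\sum_l\omega_l\le\lambda+2$. Then there is a shape $S\preceq I$ such that*

$$\psi(S)\le k\Big(6+\sum_l\omega_le_l\Big),$$

*and, for all $r$ and all $d_l\in\mathcal D_l\cup\{0\}$,*

$$\|Tr\|_S\le k\|r\|,\qquad\Big\|T\Big(r+\sum_ld_l\Big)\Big\|_S^2\le k^2\|r\|^2+k(\lambda+2).$$

*Proof.* Let $\Pi$ be the spectral projection of $TT^*$ for $(k^2,\infty)$. Put $M=I+k^{-2}TT^*\Pi$ and $B=M^{-1/2}T/k$. Then $\log\det M\le3k$ and $\|B\|\le1$. Define

$$W_l=\frac k{\omega_l}\sum_{d\in\mathcal D_l}Bd\otimes Bd,\qquad W=\sum_lW_l,\qquad S=M^{-1/2}(I+W)^{-1}M^{-1/2}.$$

We have $\|Tz\|_S=k\|Bz\|_{(I+W)^{-1}}$. By the Cauchy–Schwarz inequality, for every $y$,

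$$\Big\langle y,B\Big(r+\sum_ld_l\Big)\Big\rangle\le\|y\|_{I+W}\Big(\|r\|^2+\sum_l\frac{\omega_l}k\Big)^{1/2}.$$

These facts give both norm estimates.

Next, $\psi(S)\le-\log\det S\le3k+\sum_l\log\det(I+W_l)$. If $2^l\ge k$, the $l$-th term is at most $\operatorname{tr}W_l\le ke_l$. Otherwise $W_l$ has rank at most $k\omega_l$, and the term is at most

$$k\omega_l\log(1+e_l/\omega_l^2)\le k\omega_le_l+2k\omega_l\log(1/\omega_l).$$

Finally, $\sum_l2\omega_l\log(1/\omega_l)\le4\log2<3$. □

## 3 The Projection Algorithm and Its Convergence

To account for $C$, choose any bounded operator $A_0$ from $H$ into a Hilbert space $H_0$ such that

$$\|A_ix\|/\varepsilon_i\le\|A_0x\|\qquad(x\in H,\ 1\le i\le N).\tag{3.1}$$

Define $E_0$ by (1.3) with $\varepsilon_0=1$.

We normalize by replacing $C$, $A_i$ and $Q_i$ with $(C-x^0)/R$, $6RA_i/\varepsilon_i$ and $6(Q_i-A_ix^0)/\varepsilon_i$. Then some $x^*\in\Gamma$ has $\|x^*\|\le1$, all tolerances equal $6$, and $\|A_ix\|\le\|A_0x\|$.

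For $0\le i\le N$, let $k_i$ be the least power of two with $k_i\ge12(1+E_i)$, and put

$$\lambda=\lceil\log_2(2N)\rceil,\qquad K_i=1600\lambda k_i,\qquad L_i=e^{3k_i}.$$

The normalized $A_i$ is $k_i$-tame. Indeed, let $m=\lfloor k_i/6\rfloor>1+2E_i$. If $m$ singular values exceeded $k_i$, then $E_i\ge\log(m^m/m!)\ge(m-1)\log2$, which is impossible. Hence only indices $j<k_i/6$ contribute to $\sum_j\log_+(\sigma_j(A_i)/k_i)$, and this sum is at most $E_i$. In particular, $\|A_i\|\le k_ie^{k_i}$.

The algorithm keeps a candidate solution $x$ and a candidate proof of infeasibility. The latter consists of one half-space for each set. Each projection refutes one of the two candidates.

**Algorithm 3.1.** Project $0$ onto every set and record the results. Set $\theta_0=1$ and $\theta_i=1/N$ for $i\ge1$. Each index $i\in\{0,\dots,N\}$ has a list of *dual cuts* in $H_i\times\mathbb R$ and one current *phase*. A phase $\nu$ has an index $i(\nu)$, a weight $\rho_\nu$ equal to $\theta_{i(\nu)}$ at its opening, and a list of *primal cuts* in $H$. All lists start empty. Cuts belonging to index $i$ use the parameter $K_i$. For $t=1,2,\dots$, proceed as follows.

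*Step 1.* Stop and return $a$ if there are points $a,b_1,\dots,b_N$, in the convex hulls of the recorded points of $C,Q_1,\dots,Q_N$ respectively, with $\max_i\|A_ia-b_i\|\le6$.

*Step 2.* Summing over all phases opened so far, solve

$$\min\sum_\nu\rho_\nu\Psi_{K_{i(\nu)}}(x,S_\nu)\tag{P}$$

subject to $\|x\|\le1$ and to $(x,S_\nu)$ satisfying the cuts of $\nu$. With $u_i=(p_i,s_i/L_i)\in H_i\times\mathbb R$, also solve

$$\min\sum_{i=0}^Nw_i\Psi_{K_i}(u_i,\tilde S_i)\tag{D}$$

subject to $\|p_i\|\le1$, to $(u_i,\tilde S_i)$ satisfying the dual cuts of $i$, and to

$$w_0=1,\quad w_i\ge\theta_i,\quad\sum_{i\ge1}w_i\le5,\quad A_0^*p_0=\sum_{i\ge1}w_iA_i^*p_i,\quad\sum_{i\ge0}w_i(s_i+1)\le0.\tag{3.2}$$

*Step 3.* Put $\delta_0=-\langle p_0,A_0x\rangle-s_0$ and $\delta_i=\langle p_i,A_ix\rangle-s_i$ for $i\ge1$. Choose an index $i$ with $\delta_i\ge1$.

If $i\ge1$, record $b=P_{Q_i}(A_ix+k_ip_i)$ and put

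$$q=(A_ix-b)/k_i,\quad g=A_i^*(p_i+q),\quad\alpha=k_i\langle p_i+q,q\rangle,\quad\tilde g=(b,-L_i).$$

If $i=0$, record $a=P_C(x-A_0^*p_0/k_0)$ and put

$$q=x-a,\quad g=k_0q-A_0^*p_0,\quad\alpha=\langle g,q\rangle,\quad\tilde g=(-A_0a,-L_0).$$

*Step 4.* Let $\beta=\langle\tilde g,u_i\rangle$. If $\alpha\ge\beta$, add the cut $(g,x)$ to the current phase of $i$. Otherwise add $(\tilde g,u_i)$ to the dual cuts of $i$. If $i\ge1$ has now been chosen $110K_i$ times in its current phase, double $\theta_i$ and open a new phase for $i$.

**Remark 3.2.** Steps 1 and 2 use no projections onto the sets. Compressing a shape to the span of its cut normals, and extending it by the identity, does not increase $\psi$, by Fischer's determinant inequality. After this reduction, the programs are convex in $(x,S_\nu^{1/2})$ and $(w_i,w_iu_i,w_i\tilde S_i^{1/2})$, and have closed bounded sublevel sets. They therefore have minimizers whenever they are feasible.

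Step 3 is possible because (3.2) gives $\sum_iw_i\delta_i=-\sum_iw_is_i\ge\sum_iw_i$. In both of its cases, $\alpha+\beta=\delta_i+k_i\|q\|^2$. Hence

$$\max\{\alpha,\beta\}\ge\tfrac12(1+k_i\|q\|^2)\ge\tfrac14+\tfrac12\sqrt{k_i}\,\|q\|.\tag{3.3}$$

For $i\ge1$, the vector $p_i+q$ is an outer normal to $Q_i$ at $b$. For $i=0$, the vector $g$ is an outer normal to $C$ at $a$. Thus

$$\langle g,x^*-x\rangle\le-\alpha.\tag{3.4}$$

A superscript $t$ denotes values in Step 2 of iteration $t$. Let $V_t\ge0$ be the sum of the optimal values of (P) and (D).

**Lemma 3.3.** *As long as the programs are feasible, for $t<t'$,*

$$\|x^{t'}-x^t\|^2+\sum_{i=0}^N\theta_i^{t'}\|p_i^{t'}-p_i^t\|^2\le V_{t'}-V_t.\tag{3.5}$$

*If $i$ is chosen at iteration $t$, then*

$$V_{t+1}-V_t\ge\theta_i^t/(5K_i).\tag{3.6}$$

*Proof.* The solutions at time $t'$, with newer phases omitted, are feasible at time $t$. Omitting phases does not increase the objective.

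Mix the two primal solutions by Lemma 2.2(i), use optimality at time $t$, divide by $\mu$, and let $\mu\to0$. Since $\sum_\nu\rho_\nu\ge1$, the primal value increases by at least $\|x^{t'}-x^t\|^2$.

For the dual, mark the later solution by primes. Put $\bar w_i=(1-\mu)w_i+\mu w_i'$, and mix the $i$-th pairs with coefficient $\mu_i=\mu w_i'/\bar w_i$. The mixture is feasible, since (3.2) is linear in $(w_i,w_iu_i)$. Its value lies below the corresponding mean of the two values by at least

$$\mu(1-\mu)\sum_i\frac{w_iw_i'}{\bar w_i}\|u_i-u_i'\|^2.$$

Letting $\mu\to0$ as before, the dual value increases by at least $\sum_iw_i'\|u_i-u_i'\|^2$. This proves (3.5).

Now let $t'=t+1$. If a primal cut was added, then $g\ne0$ by (3.3) and (3.4). Take $\mu=1/2$ and use Lemma 2.2(ii) in that phase. This gives (3.6). If a dual cut was added, take $\mu=w_i/(w_i+w_i')$. Then $\mu_i=1/2$ and $\bar w_i=2\mu w_i'$. By Lemma 2.2(ii), the dual value increases by at least $w_i'/(5K_i)\ge\theta_i^t/(5K_i)$. □

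The next lemma is the main estimate.

**Lemma 3.4.** *At every iteration $t$ which reaches Step 2, both programs are feasible, $V_t\le22$, and $\sum_{i\ge1}\theta_i^t\le2$.*

*Proof.* Assume the claim before iteration $\bar t$, and suppose that this iteration reaches Step 2. At most one weight has just been doubled, so $\sum_{i\ge1}\theta_i\le4$ and $\sum_\nu\rho_\nu\le9$. We construct feasible points for (P) and (D).

*The centres.* For (P) we use $x^*$. Since the test in Step 1 failed, the minimax theorem gives $\pi_i\in H_i$ such that

$$\sum_{i\ge1}\|\pi_i\|\le1,\qquad\sum_{i\ge1}\langle\pi_i,A_ia-b_i\rangle\ge6$$

for all recorded $a,b_1,\dots,b_N$. For $i\ge1$, put $w_i^*=\theta_i+\|\pi_i\|$ and $p_i^*=\pi_i/w_i^*$, and let $s_i^*$ be the maximum of $\langle p_i^*,b\rangle$ over recorded $b\in Q_i$.

Since $|\sum_i\langle\pi_i,A_ix\rangle|\le\|A_0x\|$ for all $x$, there is $p_0^*$ with $\|p_0^*\|\le1$ and $A_0^*p_0^*=\sum_iA_i^*\pi_i$. Put $w_0^*=1$, and let $s_0^*$ be the maximum of $-\langle p_0^*,A_0a\rangle$ over recorded $a\in C$. Then $\sum_{i\ge0}w_i^*s_i^*\le-6$ and $\sum_{i\ge0}w_i^*\le6$, so (3.2) holds.

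By nonexpansiveness, the recorded points satisfy $\|b\|\le3\|A_i\|+k_i$ and $\|a\|\le3+\|A_0\|/k_0$. Hence $|s_i^*|\le L_i$, and $u_i^*=(p_i^*,s_i^*/L_i)$ has $\|u_i^*\|^2\le2$. For a dual cut made at time $t$, the definition of $s_i^*$ gives

$$\langle\tilde g,u_i^*-u_i^t\rangle\le-\beta.\tag{3.7}$$

*Decomposition of the paths.* An empty list of cuts receives the shape $I$. This settles $\bar t=1$, so let $\bar t\ge2$.

Divide $[0,22]$ into $2^l$ equal intervals, with the partitions nested in $l$. For $t<\bar t$, let $\tau_l(t)$ be the last time before $\bar t$ whose value of $V$ lies in the same interval as $V_t$. Thus $t\le\tau_l(t)\le\tau_{l-1}(t)$ and $\tau_0(t)=\bar t-1$.

Call $(\tau_l(t),\tau_{l-1}(t))$ a *link of level $l$* if its entries differ. Since $V$ is nondecreasing, each interval of level $l-1$ produces at most one such link. There are therefore at most $2^{l-1}$ links of level $l$, and their increments of $V$ sum to at most $22$.

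Fix $i$ and put $m=\log_2k_i+\lambda$. For either path $z^t=x^t$ or $z^t=p_i^t$,

$$z^t=z^{\bar t-1}+\sum_{l=1}^m\big(z^{\tau_l(t)}-z^{\tau_{l-1}(t)}\big)+r^t,\qquad\|r^t\|^2\le22N2^{-m}\le22/k_i.\tag{3.8}$$

The bound on $r^t=z^t-z^{\tau_m(t)}$ follows from (3.5) and $\theta_i\ge1/N$.

*The shapes.* We apply Lemma 2.4 with $k=k_i$ and $\mathcal D_0=\{z^{\bar t-1}\}$. For $l\ge1$, $\mathcal D_l$ consists of differences $z^{t'}-z^{t''}$ along links $(t',t'')$ of level $l$.

For a phase $\nu$ of index $i$, take $T=A_i^*$ and $z=p_i$. Keep only the links for which $\nu$ has been opened by Step 2 of iteration $t''$. These include all links in (3.8) for times $t$ in that phase. Call the resulting shape $S_\nu$. The phases of index $i$ which keep a given link have total weight at most $2\theta_i^{t''}$. Hence (3.5) yields

$$\sum_\nu\rho_\nu e_{\nu,l}\le44\tag{3.9}$$

for $l\ge1$, where the sum runs over the phases of all indices. For $l=0$, this follows from $e_{\nu,0}\le1$.

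For the dual list of $i$, take $T=A_i$ and $z=x$, and keep all links. Then $e_l\le22$. Extend the resulting shape to a shape $\tilde S_i$ on $H_i\times\mathbb R$ by the diagonal entry $L_i^{-2}$. This adds at most $6k_i$ to $\psi$.

*Feasibility.* In each case, (3.8) and Lemma 2.4 give, at the times of the relevant cuts,

$$\|Tz^t\|_S^2\le k_i(24+\lambda)\le K_i/64.$$

Apart from the last coordinate of $\tilde g$, every cut normal has the form $\pm Tz^t+Tq$ or $\pm Tz^t\pm k_iq$. Its norm in the chosen shape, divided by $\sqrt{K_i}$, is thus at most

$$\frac18+\frac{k_i\|q\|+1}{\sqrt{K_i}}\le\frac14+\frac12\sqrt{k_i}\,\|q\|.$$

By (3.3), (3.4) and (3.7), all cuts are satisfied.

*The value.* Lemma 2.4 and (3.9) give

$$V_{\bar t}\le9+\frac{54+44(\lambda+2)}{1600\lambda}+6\Big(2+\frac{12+22(\lambda+2)}{1600\lambda}\Big)<22.$$

Finally, completing a phase $\nu$ adds $\rho_\nu$ to $\sum_{i\ge1}\theta_i$. By (3.6), the iterations of that phase add at least $22\rho_\nu$ to $V$. Hence $\sum_{i\ge1}\theta_i^{\bar t}\le1+V_{\bar t}/22\le2$. □

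**Theorem 3.5.** *Let $\operatorname{dist}(x^0,\Gamma)\le R$, and let $A_0$ satisfy (3.1). Algorithm 3.1 stops, and its output in the original coordinates satisfies (1.2). With $\lambda=\lceil\log_2(2N)\rceil$ and an absolute constant $c$, it makes at most*

$$c\lambda^2(1+E_i)\ \text{ projections onto }Q_i\quad(i=1,\dots,N),$$

*and at most $c\lambda(1+E_0)$ projections onto $C$.*

*Proof.* By Lemma 3.4, an index $i\ge1$ is chosen only while $\theta_i\le2$. It is therefore chosen in at most $\lambda+1$ phases, and so at most $110K_i(\lambda+1)$ times. By (3.6) and $V_t\le22$, the index $0$ is chosen at most $110K_0+1$ times. Thus the algorithm stops, and convexity of the sets gives (1.2). Since $k_i<24(1+E_i)$, the bounds hold with $c=10^7$. □

## 4 Lower Bounds

We return to the original operators and take $x^0=0$. In this section a method knows all the data except one set, which it accesses by projections. It must solve (1.2) on every instance with $\operatorname{dist}(0,\Gamma)\le R$. The adversary below uses Dikin ellipsoids and a regularized form of Vaidya's volumetric barrier [22].

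**Lemma 4.1.** *Let $B=\operatorname{diag}(b_1,\dots,b_n)$, where $b_1\ge\dots\ge b_n>0$ and $n\ge6$. Let $k$ be a positive integer with $\sum_{j=6}^n\log(b_j/(64k))\ge21k$. Consider $k$ adaptive queries, each asking for a projection onto $D_-$ or $D_+$ in some inner-product norm. They can be answered consistently with compact convex sets $D_\pm\subset\mathbb R^n$ such that:*

(i) *the two sets have a common point of norm at most $1/2$;*

(ii) *$\|B(a_+-a_-)\|\ge4$ for all answers $a_+$ for $D_+$ and $a_-$ for $D_-$.*

*Proof.* We keep a point $z\in\mathbb R^n$, a list of affine functions $f$ which are positive at $z$, and a matrix

$$X(z)=X_0+\sum_f\frac{\nabla f\otimes\nabla f}{f(z)^2},\qquad X_0\succeq kI.$$

We keep a second point $p$, with its own list and matrix $Y(p)$, in the same way.

If $\|d\|_{X(z)}\le\delta<1$, the numbers $\xi_f=\langle\nabla f,d\rangle/f(z)$ satisfy $\sum_f\xi_f^2\le\delta^2$. So every $f$ is positive at $z+d$, and

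$$(1+\delta)^{-2}X(z)\preceq X(z+d)\preceq(1-\delta)^{-2}X(z).\tag{4.1}$$

For $|\xi|\le1/3$ we have $0\le(1+\xi)^{-2}+(1-\xi)^{-2}-2\le8\xi^2$. Also $\|\nabla f\|_{X(z)^{-1}}\le f(z)$. Concavity of $\log\det$ therefore gives, for $\delta\le1/3$,

$$\log\det X(z+d)+\log\det X(z-d)\le2\log\det X(z)+1.\tag{4.2}$$

Measure $v$ in $\|\cdot\|_X$ and $w$ in $\|\cdot\|_Y$. Call the state *$L$-bounded* if $\langle p,Bz\rangle=0$ and the two functionals $\langle p,Bv\rangle$, $\langle w,Bz\rangle$ and the form $\langle w,Bv\rangle$ have norms at most $L$. Put

$$\Theta=\log\det B-\tfrac12\log\det X-\tfrac12\log\det Y.$$

Before query $t$, the state will be $L$-bounded for some $L$ with

$$\Theta-5\log L\ge\sum_{j=6}^n\log(b_j/k)-21(t-1).\tag{4.3}$$

This holds initially with $z=p=0$, empty lists, $X_0=Y_0=k\operatorname{diag}(\max\{1,b_j/b_5\})$ and $L=b_5/k$. A query for $D_\eta$, $\eta=\pm1$, is treated in three steps.

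*Balancing.* Choose hyperplanes on which the two functionals vanish. The restricted form has rank at least $n-2\ge4$. Take its singular bases $v_j,w_j$ and singular values $\tau_1\ge\tau_2\ge\cdots$, and complete the orthonormal bases by $v_0,w_0$. Put $h=\tau_4>0$.

Multiply $v_0$ and $w_0$ by $h/(2L)$, and multiply $v_j$ by $h/\tau_j$ for $1\le j\le3$. Increase $X_0,Y_0$ so that the new bases are orthonormal. This lowers $\Theta$ by at most $5\log(L/h)+2\log2$. The functionals now have norms at most $h$. The form has norm at most $2h$, since row $0$ and column $0$ each contribute at most $h/2$. Thus $\Theta\le n\log(2h)$, and (4.3) gives

$$(n-5)\log(2h)\ge\sum_{j=6}^n\log(b_j/k)-21t\ge(n-5)\log64.$$

Hence $h\ge32$. Below, $X$ and $Y$ denote these balanced matrices.

*Answering.* For a unit vector $c\in\mathbb R^4$, put $v=\sum_{j=1}^4c_jv_j$ and $w=\sum_{j=1}^4c_jw_j$. Choose $c$ with $\langle z,v\rangle+\eta\langle p,w\rangle=0$, and move to

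$$z_1=z+v/4,\qquad p_1=p+\eta w/4.$$

By (4.2), for one of the two signs of $c$ this lowers $\Theta$ by at most $1/2$. We have $\eta\langle p_1,Bz_1\rangle=h/16$. Let $Z$ and $P$ be the balls of radius $r=1/128$ about $z_1$ and $p_1$, in the norms of $X$ and $Y$. On $Z\times P$,

$$\eta\langle p',Bz'\rangle\ge h/16-3hr-2hr^2\ge h/32\ge1.$$

Answer with the projection $a$ onto the convex hull of $Z$ and the earlier answers for $D_\eta$. Its optimality condition has the form $\langle g,a-\cdot\rangle\ge0$ on this hull. Add this function to the list of $z$, unless $g=0$. Add $\eta\langle\cdot,Ba\rangle-1$ to the list of $p$.

The first function is nonnegative on $Z$. The second is nonnegative on $P$, by the last display and because the earlier functions are positive on $P$. Both are nonconstant, so their values at the centres are at least $r$ times the dual norms of their gradients. By (4.1), the two additions lower $\Theta$ by at most $\log(1+25/(16r^2))<10.2$ in total.

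*Restoring.* Choose a unit vector $c'\in\mathbb R^4$ whose associated $v',w'$ satisfy

$$\langle g,v'\rangle=\langle w',Ba\rangle=\langle z_1,v'\rangle-\eta\langle p_1,w'\rangle=0.$$

Move to $z_2=z_1+v'/4$ and $p_2=p_1-\eta w'/4$. These moves have length at most $1/3$ in the current norms. For one sign of $c'$ they lower $\Theta$ by at most $1/2$. Moreover,

$$\langle p_2,Bz_2\rangle=\eta h\langle c-c',c+c'\rangle/16=0.$$

The total moves have length at most $1/2$, so the new matrices dominate $\frac49X$ and $\frac49Y$. The new state is therefore $5h$-bounded. Since $2\log2+11.2+5\log5<21$, (4.3) persists.

Each of the $2k$ moves increases $\|z\|^2+\|p\|^2$ by at most $1/(8k)$. Thus finally $\|z\|,\|p\|\le1/2$. Let $D_\eta$ be the convex hull of the final $z$ and the answers for $\eta$. Each optimality condition holds on all later balls $Z$, hence at all answers for the same set, and it holds at the final $z$. So the answers are consistent. Finally, $\langle p,B(a_+-a_-)\rangle\ge2$ gives (ii). □

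**Theorem 4.2.** *Fix any operators $A_1,\dots,A_N$ and any index $i\ge1$. Let the unknown set be either $Q_i$ or $C$. Every deterministic method makes at least $E_i'/212-1$ projections onto that set on some instance.*

*Proof.* Suppose that $m$ projections suffice and $E_i'>106k$, where $k=2(m+1)$. Put $b_j=R\sigma_{2j}(A_i)/\varepsilon_i$. By (2.1),

$$E_i'\le2\sum_{j\ge6}\log_+\frac{b_j}{2j}\le2\sum_{j\ge6}\log_+\frac{b_j}{64k}+64k.$$

Hence Lemma 4.1 applies for some $n$.

There are orthonormal $e_1,\dots,e_{2n}$ with orthogonal images and $\|A_ie_j\|\ge\sigma_j(A_i)/2$. To find them, take a singular value decomposition on the sum of nearly optimal subspaces for $\sigma_1,\dots,\sigma_{2n}$. Put

$$J(a,d)=R\sum_{j=1}^n(a_je_{2j-1}+d_je_{2j}),\quad U=J(D_-\times D_+),\quad\Delta=\{J(y,y):y\in\mathbb R^n\}.$$

Take $(C,Q_i)=(\Delta,A_iU)$ if $Q_i$ is unknown, and $(C,Q_i)=(U,A_i\Delta)$ otherwise. Let the other output sets be whole spaces. By Lemma 4.1(i), $\operatorname{dist}(0,\Gamma)\le R$.

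A projection onto the unknown set splits into two queries of Lemma 4.1. Append one projection at the output or its image. If the output satisfies (1.2), this yields answers $a_\pm$ and a vector $y$ with $\|A_iJ(a_--y,a_+-y)\|\le\varepsilon_i$. However,

$$\|A_iJ(a_--y,a_+-y)\|^2\ge\frac{\varepsilon_i^2}8\|B(a_+-a_-)\|^2\ge2\varepsilon_i^2,$$

a contradiction. □

For randomized methods we adapt the rank-testing idea of [20].

**Proposition 4.3.** *There is an absolute constant $c'$ with the following property. Let the unknown set be $Q_i$ or $C$, and let $R\sigma_{2n}(A_i)\ge c'n\varepsilon_i$. A randomized method which makes at most $m$ projections onto that set, and succeeds on every instance with probability at least $2/3$, has $m\ge n/3-1$.*

*Proof.* In $\mathbb R^{2n}$, let $D=\delta e+D_0$, where $D_0$ is a subspace of dimension $n-1$ and $e\perp D_0$ is a unit vector. Let $W$ be the range of a standard Gaussian matrix with $n+1$ or $n$ columns. Denote its blocks along $D_0^\perp$ and $D_0$ by $G_1$ and $G_2$.

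With $n+1$ columns, $W\cap D$ contains $\delta(e+G_2G_1^{-1}e)$, and $1/\|G_1^{-1}e\|$ is the modulus of a standard normal variable. With $n$ columns, $\operatorname{dist}(W,D)=\delta|\langle e,u\rangle|$ for a uniform unit vector $u\in D_0^\perp$. So there are absolute constants $c_1,c_2>0$ such that, each with probability at least $0.95$, the first case has a common point of norm at most $c_1\delta\sqrt n$, and the second has distance at least $c_2\delta/\sqrt n$.

Let $F$ be the span of the vectors $e_j$ chosen as in the preceding proof. If $C$ is unknown, identify $\mathbb R^{2n}$ with $F$ and take $C=W$, $Q_i=A_iD$ and $\delta=R/(c_1\sqrt n)$. Otherwise identify it with $A_iF$ and take $Q_i=W$, $C=F\cap A_i^{-1}D$ and $\delta=R\sigma_{2n}(A_i)/(2c_1\sqrt n)$. The other output sets are whole spaces. Let $c'>2c_1/c_2$. One further projection tests whether the output satisfies (1.2), and the acceptance probabilities in the two cases differ by more than $1/2$.

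We may assume that each query is a unit vector orthogonal to all earlier queries and answers. By rotational invariance, after $j$ queries the remaining part of $W$ is uniform in the remaining space of dimension $2(n-j)$. The next answer is determined by its squared length and by a direction whose law is the same in both cases. With $a=(n-j)/2$, the squared length has law $\mathrm{Beta}(a,a)$ for $n$ columns and $\mathrm{Beta}(a+\frac12,a-\frac12)$ for $n+1$ columns. By log-convexity of Euler's gamma function, the relative entropy is

$$\log\frac{\Gamma(a+\frac12)\Gamma(a-\frac12)}{\Gamma(a)^2}\le\log\frac a{a-\frac12}\le\frac1{n-j-1}.$$

If $m+1<n/3$, these terms sum to less than $1/2$. Pinsker's inequality then bounds the total variation distance by $1/2$, a contradiction. □

## 5 Derived Results

**Corollary 5.1.** *Let $\operatorname{dist}(x^0,\Gamma)\le R$. For every $A_i$ of rank at least $12$ and all sufficiently small $\varepsilon_i$, the count for $Q_i$ in Theorem 3.5 is within a factor $O(\log^2(2N))$ of the least deterministic worst-case count. The operator $A_0$ can be chosen so that*

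$$E_0\le\min\Big\{\max_{i\ge1}\frac{R\|A_i\|}{\varepsilon_i},\ 60\sum_{i\ge1}(1+E_i)\Big\}.$$

*In particular, if all ranks are at least $12$ and all tolerances are sufficiently small, all $N+1$ counts are optimal up to factors depending only on $N$.*

*Proof.* As $\varepsilon_i\to0$, the ratio $E_i'/E_i$ tends to $(r-11)/r\ge1/12$ for finite rank $r$, and to $1$ for infinite rank. Theorem 4.2 gives the first claim.

The choice $A_0=\max_i(\|A_i\|/\varepsilon_i)I$ gives the first bound on $E_0$, by (2.1). For the second, use the normalized operators. Let $M_i$ be the operator $M$ in the proof of Lemma 2.4 for $T=A_i^*$, and put $M=I+\sum_{i\ge1}(M_i-I)$. Then $A_i^*A_i\preceq k_i^2M$ and $\log\det M\le3\sum_ik_i$. Thus $(\max_ik_i)M^{1/2}$ is an admissible normalized $A_0$, and $E_0\le\max_ik_i+\frac32\sum_ik_i\le60\sum_i(1+E_i)$. The last claim follows from Theorem 4.2 for $C$. □

**Example 5.2.** Let $H$ be infinite-dimensional and let all tolerances equal $\varepsilon$. Suppose that $A_1=I$, that $\sigma_j(A_2)\asymp j^{-1}$ as for integration on $L^2[0,1]$, and that $A_3$ has finite rank $r\ge12$. As $\varepsilon\to0$, one run projects onto $Q_1,Q_2,Q_3$ respectively

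$$O(\varepsilon^{-1}),\qquad O(\varepsilon^{-1/2}),\qquad O(r\log(1/\varepsilon))$$

times. Each order is optimal for deterministic methods, and the first two are optimal for randomized methods. A method which uses every set at every iteration needs order $\varepsilon^{-1}$ projections onto all three in the worst case.

Strong convergence can be added at a doubly logarithmic cost.

**Corollary 5.3.** *Let $d:=\operatorname{dist}(x^0,\Gamma)\le R$ and $\sigma_j(A_i)=O(j^{-\gamma_i})$ with $\gamma_i\ge0$. One can compute points $y^l\in C$ which converge strongly to $P_\Gamma(x^0)$ and satisfy $\operatorname{dist}(A_iy^l,Q_i)\le2^{-l}$ for all $i$. Computing $y^1,\dots,y^l$ takes $O(\log^2(2N)\,2^{l/(1+\gamma_i)}\log(2l))$ projections onto $Q_i$, with a constant depending only on $R$, $A_i$ and $\gamma_i$.*

*Proof.* At stage $l$, take $\varepsilon_i=2^{-l}$. Add one more output set, the ball about $x^0$ of radius $jR/l$, with operator $I$ and tolerance $R/l$. Abort a run if a program is infeasible or a bound of Theorem 3.5 would be exceeded. The run succeeds whenever $jR/l\ge d$.

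Bisection over $j\in\{1,\dots,l\}$ finds, in $O(\log(2l))$ runs, a successful $j$ such that $j=1$ or $j-1$ fails. Its output $y^l$ satisfies $\|y^l-x^0\|\le d+2R/l$. Every weak cluster point lies in $\Gamma$ within distance $d$ of $x^0$, and so equals $P_\Gamma(x^0)$. Since also $\|y^l-x^0\|\to d$, the convergence is strong. By (2.1), $E_i=O(2^{l/(1+\gamma_i)})$ at stage $l$. Summing over the stages gives the count. □

## 6 Conclusions

The output sets of a split feasibility problem can be used at separate frequencies, each determined by the singular values of its own operator. The resulting counts are optimal for deterministic methods, up to a factor $O(\log^2(2N))$ and the first eleven terms of (1.3).

The result concerns projection counts only. The algorithm needs $R$ and spectral information, solves convex programs of growing size, and has large constants. It has not been tested numerically. We have not determined whether a factor growing with $N$ is necessary, what the optimal count for $C$ is when $N$ is large, or whether Theorem 4.2 holds for randomized methods and every spectrum.
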